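# Extreme Continuous Treatment Effects without a Domain of Attraction: Extrapolation along the Dose and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactual quantiles of a continuous treatment at tail probabilities $p\le 1/N$, where $N$ is the sample size. Existing methods reach these levels through a domain-of-attraction condition. We show that smoothness in the dose can replace it, because an outcome too rare to be seen at one dose may be seen at a dose with a heavier tail.

Assume unconfoundedness, overlap, and weights estimated at a polylogarithmic rate. Assume also that, uniformly in large $y$, the function $t\mapsto\log[-\log \mathbb P\{Y(t)>y\}]$ is Lipschitz, is Hölder of order $\beta>1$ with constant $L$, and falls at rate at least $\kappa$ on one side of the target dose. Put $\ell=\log\{1/(Np)\}$. For $\log\log N\ll\ell\ll\log N$, the minimax error in the log return period is asymptotic to
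$$c_\beta L\kappa^{-\beta}\,\ell^{\beta}/(\log N)^{\beta-1},$$
with $c_\beta$ explicit. Consistent estimation is possible if and only if $\ell=o\{(\log N)^{1-1/\beta}\}$. With finitely many doses it is impossible at every $p\le 1/N$.

If the dependence on the dose is analytic and the weights converge polynomially, a polynomial rate is attained whenever the target quantile is exceeded with probability at least $N^{-1+\tau}$ at some dose, for a fixed $\tau>0$. We also construct simultaneous confidence bands. Under a one-sided bound on tail heaviness, we obtain minimax rates for the extreme quantile and extreme average treatment effects.

## 1 Introduction

This paper asks how far beyond the sample a counterfactual tail can be estimated when the treatment is continuous, and what has to be assumed. Let $Y(t)$ be the potential outcome at dose $t$, let $\bar F_t(y)=\mathbb P\{Y(t)>y\}$, and let $q_{t,p}$ be the quantile exceeded with probability $p$.

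Huang, Li and Peng (2022), hereafter HLP, compare two doses through the ratio of these quantiles, the extreme quantile treatment effect (EQTE). They also use the ratio of the means above them, the extreme average treatment effect (EATE). When a kernel window is expected to contain only boundedly many exceedances, they assume a Pareto-type tail and extrapolate in $y$ at a fixed dose.

We extrapolate in the other direction. Fix $y$ and consider
$$\lambda(t,y)=\log\{-\log\bar F_t(y)\}.$$
If the dose changes the tail index, moving it by $d$ changes $\log\bar F_t(y)$ by an amount of order $d\log N$ near the edge of the sample. An event that is $e^{\ell}$ times too rare to be seen at $t_0$ is therefore seen at a distance of order $\ell/\log N$. Polynomial extrapolation of $\lambda(\cdot,y)$ over that distance costs $(\ell/\log N)^\beta$ if $\lambda(\cdot,y)$ is $\beta$-smooth. The shape of the tail in $y$ plays no part.

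The table gives the resulting reach, for $p\le1/N$ and $\ell=\log\{1/(Np)\}$. Consistency means that $\bar F_{t_0}(\hat q)/p\to1$ in probability, uniformly over the model. The positive results also require unconfoundedness, overlap and accurate weights.

| Smoothness of $\lambda$ in $t$ | Effect of the dose | Consistent estimation of $q_{t_0,p}$ |
|---|---|---|
| Hölder, $\beta>1$ | $\lambda$ falls linearly on one side of $t_0$ | iff $\ell=o\{(\log N)^{1-1/\beta}\}$ |
| Hölder, $\beta>2$ | $\lambda$ falls quadratically, as at the safest dose | iff $\ell=o\{(\log N)^{1-2/\beta}\}$ |
| Gevrey, $\sigma>1$ | $\lambda$ falls linearly on one side of $t_0$ | up to $\ell\asymp\log N/(\log\log N)^{\sigma-1}$, and no further |
| Analytic | $\max_t\bar F_t(q_{t_0,p})\ge N^{-1+\tau}$ | possible at a polynomial rate |

Several literatures are related to this one. For binary treatments, Zhang (2018) studies quantiles at the edge of the sample and Deuber et al. (2024) extrapolate beyond it. Miao et al. (2026) allow an extreme value index of either sign. X. Wang et al. (2026) and Y. Wang et al. (2026) treat conditional effects. These papers, like HLP and the kernel methods of Daouia, Gardes and Girard (2013), use a domain-of-attraction condition at extreme levels. Einmahl, de Haan and Zhou (2016) pool proportional tails with a common index, whereas our method depends on the heaviness of the tail changing.

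Learning a small probability from harsher conditions is an old idea. Parametric versions appear in low-dose risk assessment (Mantel and Bryan, 1961), accelerated testing (Nelson, 1990) and reliability simulation (Bucher, 2009). In regression, Gaïffas (2005) obtains logarithmic rates where the design density vanishes rapidly, and Pfister and Bühlmann (2024) use Taylor bounds outside the support of the covariates. Our sharp constant is an optimal recovery constant in the sense of Donoho (1994). Stable analytic extrapolation is studied by Demanet and Townsend (2019) and Brown and Grabovsky (2024). We know of no earlier minimax theory for extreme quantiles based on dose smoothness.

Our contributions are as follows.

- First, we give an explicit estimator that is consistent beyond the sample with no domain-of-attraction condition. We find the minimax rate, and the exact constant in the main regime.
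- Second, we determine the reach of this kind of extrapolation from finite smoothness up to analyticity. We also show that a continuum of doses is essential: assigning all $N$ units to the target dose does not give consistency.
- Third, we construct bands that hold simultaneously over doses and extreme levels, and we carry the rates over to the EQTE and EATE.

Dose smoothness is itself an assumption about unobserved outcomes, and it neither implies nor follows from regular variation. For finite $\beta$ our rates are logarithmic, hence slower than those available under a correct second-order Pareto model. Section 4.3 shows how to keep the better of the two.

Section 2 sets out the model. Section 3 treats the survival function, Section 4 the quantiles, and Section 5 the treatment effects. Section 6 concludes. All proofs are in the Supplementary Material below.

## 2 Basic Framework

We observe independent copies $(T_i,X_i,Y_i)$, $i\le N$, of a dose $T\in[0,1]$, covariates $X$ and an outcome $Y=Y(T)$. Let $\pi_0(t,x)=f_T(t)/f_{T|X}(t|x)$ be the stabilized weight.

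**Assumption 2.1.** $\{Y(t)\}_t$ is independent of $T$ given $X$. Both $f_T$ and $\pi_0$ take values in $[C_0^{-1},C_0]$.

As in HLP, this gives, for every interval $I$,
$$\mathbb E[\pi_0(T,X)\mathbf 1\{T\in I,\,Y>y\}]=\int_I\bar F_t(y)f_T(t)\,dt. \tag{2.1}$$
Write $\Lambda(t,y)=-\log\bar F_t(y)$, so that $\lambda=\log\Lambda$. Put $q_{t,p}=\inf\{y:\bar F_t(y)\le p\}$.

**Assumption 2.2.** Each $\bar F_t$ is continuous. There is a $y_0$ with $\inf_t\bar F_t(y_0)\ge p_0$, where $p_0\in(0,1)$. For every $y\ge y_0$ we have $0<\bar F_t(y)<1$, and $\lambda(\cdot,y)$ is Lipschitz with constant $M$.

For $\beta>1$, put $k=\lceil\beta\rceil-1$ and
$$[f]_\beta=\sup_{t\ne t'}\frac{|f^{(k)}(t)-f^{(k)}(t')|}{|t-t'|^{\beta-k}},\qquad c_\beta=\frac1{\beta(\beta-1)\cdots(\beta-k+1)}.$$
For integer $\beta$, $c_\beta=1/\beta!$.

**Assumption 2.3 (dose smoothness).** $[\lambda(\cdot,y)]_\beta\le L$ for every $y\ge y_0$.

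**Assumption 2.4 (a heavier neighbour of $t_0$).** For every $y\ge y_0$ there is a sign $\varsigma\in\{-1,1\}$ with $t_0+\varsigma d_0\in[0,1]$ such that
$$\lambda(t_0+\varsigma d,y)\le\lambda(t_0,y)-\kappa d^{\,r},\qquad 0\le d\le d_0 .$$

Throughout, $r$ is an integer with $1\le r<\beta$. We take $L,\kappa>0$, $M>r\kappa$ and $0<d_0\le1/2$.

**Remark 1.** Let $\bar F_t=\bar G^{\,1/\gamma(t)}$, where $\bar G$ is any continuous survival function with unbounded upper support. Then $\lambda(t,y)=\log\{-\log\bar G(y)\}-\log\gamma(t)$, and the assumptions restrict only $\gamma$. In particular, $\bar G$ need not belong to any domain of attraction. The model is much larger than this proportional hazards example, since the shape of $\lambda(\cdot,y)$ may change with $y$.

**Remark 2.** Consider the Hall-type tail $\bar F_t(y)=c_0(t)y^{-1/\gamma(t)}\{1+c_1(t)y^{-b(t)}\}$ for large $y$, with smooth coefficients and $c_0,\gamma,b>0$; compare Remark 1 of HLP. Then
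$$\lambda(t,y)=\log\log y-\log\gamma(t)+O(1/\log y),$$
and the same remainder bound holds for each derivative in $t$. Assumptions 2.2 and 2.3 follow. At an interior dose with $\gamma'(t_0)\ne0$, Assumption 2.4 holds with $r=1$ and any $\kappa<|\gamma'(t_0)|/\gamma(t_0)$, for suitable $d_0$ and $y_0$. At an interior minimum of $\gamma$ with $\gamma''(t_0)>0$, it holds with $r=2$.

We measure the error of an estimate $\hat q$ of $q_{t_0,p}$ on the scale of log return periods:
$$\mathcal L(\hat q,p)=\bigl|\log\{\bar F_{t_0}(\hat q)/p\}\bigr| .$$
This loss and Assumptions 2.1–2.4 are invariant under continuous increasing bijections of the outcome scale.

Fix a nonempty set of laws of $(T,X)$ obeying the bounds in Assumption 2.1. It may be a single known law. Let $\mathcal P$ be the class of models with such a design that satisfy Assumptions 2.1–2.4 with given constants.

"With high probability" means with probability tending to one uniformly over the class under discussion. An estimator is *consistent* if $\mathcal L\to0$ in probability uniformly over that class. Constants $c$ and $C$ depend only on the class and on fixed tuning constants.

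## 3 Estimator of the Survival Function and Its Large Sample Properties

Divide $[0,1]$ into bins of equal width $w$, where $N^{-1/4}\le w\le(\log N)^{-2}$. Let $I(t)$ be the bin containing $t$, and let $\hat\pi_i$ be an estimate of $\pi_0(T_i,X_i)$ computed from the doses and covariates.

**Assumption 3.1.** With high probability, $\max_i|\hat\pi_i-\pi_0(T_i,X_i)|\le w$.

Except in Theorem 4.6, $w$ is a negative power of $\log N$, so any polynomial rate for the weights suffices.

We start from HLP's estimator with a histogram kernel:
$$\widehat{\bar F}_t(y)=\frac{\sum_i\hat\pi_i\mathbf 1\{T_i\in I(t),\,Y_i>y\}}{\sum_i\hat\pi_i\mathbf 1\{T_i\in I(t)\}},\qquad \hat\Lambda=-\log\widehat{\bar F},\qquad\hat\lambda=\log\hat\Lambda .$$
Put
$$v=\log(Nw^3/\log N),\qquad \hat y(t_0)=\inf\{y:\hat\Lambda(t_0,y)\ge v/2\}.$$
Call $y$ *visible at $t$* if $\hat\Lambda(t,y)\le v$. The point $\hat y(t_0)$ lies well inside the sample and serves as a starting level.

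**Lemma 1.** Under Assumptions 2.1, 2.2 and 3.1, there is an event $\mathcal E_N$ of high probability on which the following hold for large $N$, all $t_0,t\in[0,1]$ and all $y\ge\hat y(t_0)$.

(i) $\hat y(t_0)>y_0$ and $v/3\le\Lambda\{t_0,\hat y(t_0)\}\le2v/3$.

(ii) If $y$ is visible at $t$, then $|\hat\lambda(t,y)-\lambda(t,y)|\le(M+1)w$.

(iii) If $\Lambda(t,y)\le v-1$, then $y$ is visible at $t$.

Now fix an integer $K\ge2$ and a number $\theta\in(0,1]$. For a signed step $d$, define nodes and Lagrange weights by
$$s_j(d)=t_0+d\Bigl(1+\frac{\theta j}K\Bigr),\qquad \omega_j=\prod_{0\le i<K,\ i\ne j}\frac{K+\theta i}{\theta(i-j)},\qquad j=0,\dots,K-1 .$$
A step $d\in w\mathbb Z$ is *admissible* for $y$ if all its nodes lie in $[0,1]$ and $y$ is visible at each of them. Let $\hat d=\hat d(t_0,y)$ be an admissible step of least absolute value, with ties resolved in favour of the positive one.

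The dose-extrapolated estimator is
$$\hat\lambda^D(t_0,y)=\sum_{j=0}^{K-1}\omega_j\,\hat\lambda\{s_j(\hat d),y\}. \tag{3.1}$$
It is set to $+\infty$ if no step is admissible. The corresponding estimate of $\bar F_{t_0}(y)$ is $\exp\{-\exp\hat\lambda^D(t_0,y)\}$. Put $A=(4e)^K\theta^{1-K}$.

**Theorem 3.2.** Suppose Assumptions 2.1, 2.2 and 3.1 hold. On $\mathcal E_N$, the following are true for large $N$, all $t_0$ and all $y\ge\hat y(t_0)$.

(i) Under Assumption 2.3, if $K\ge\beta$ and an admissible step exists, then
$$|\hat\lambda^D(t_0,y)-\lambda(t_0,y)|\le\hat b(t_0,y):=c_\beta L(1+A\theta^\beta)|\hat d|^\beta+(M+1)Aw .$$

(ii) Suppose Assumption 2.4 holds at $t_0$. Suppose also that $\lambda(t_0,y)\le\log(v-1)+x$ for some $x\ge0$ with $(x/\kappa)^{1/r}+w\le d_0/2$. Then an admissible step exists, and $|\hat d|\le(x/\kappa)^{1/r}+w$.

## 4 Estimate and Infer the Extreme Quantile Function

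For $p\le1/N$, define
$$\hat q_{t_0,p}=\inf\{y\ge\hat y(t_0):\hat\lambda^D(t_0,y)\ge\log\log(1/p)\}.$$
Throughout this section, $p_N\le1/N$ and $\ell_N=\log\{1/(Np_N)\}$.

### 4.1 The minimax error

We take $w=1/\lceil(\log N)^{K+1}\rceil$ and use one of two tunings:

- **(T1)** $K\ge\beta$ is any fixed integer and $\theta=1$.
- **(T2)** $K=\lceil\beta\rceil$ and $\theta=1/\log\log N$.

Define
$$R_N=\log N\left(\frac{\ell_N+\log\log N}{\log N}\right)^{\beta/r},\qquad R_N^*=\frac{c_\beta L}{\kappa^\beta}\,\frac{\ell_N^{\,\beta}}{(\log N)^{\beta-1}} .$$

**Theorem 4.1.** Consider the class $\mathcal P$. Suppose Assumption 3.1 holds and $\ell_N=o(\log N)$.

(i) Under (T1) or (T2), with high probability,
$$\sup_{p_N\le p\le1/N}\mathcal L(\hat q_{t_0,p},p)\le CR_N .$$

(ii) Under (T2), suppose $r=1$ and $\ell_N/\log\log N\to\infty$. Then, for every $\epsilon>0$, the bound in (i) may be replaced by $(1+\epsilon)R_N^*$.

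The event used in the proof does not depend on $t_0$, so the bounds hold simultaneously at all doses satisfying Assumption 2.4. Under (T1), the estimator uses neither $L$, $\kappa$, $r$ nor the direction of the effect. It needs only an upper bound on $\beta$.

**Theorem 4.2.** The following statements hold even if the law of $(T,X)$ is known. The infima are over all estimators.

(i) If $\ell_N=o(\log N)$, there is $c>0$ such that
$$\liminf_{N\to\infty}\ \inf_{\tilde q}\ \sup_{P\in\mathcal P}P\{\mathcal L(\tilde q,p_N)\ge cR_N\}\ge\tfrac12 .$$

(ii) If also $r=1$ and $\ell_N/\log\log N\to\infty$, then $cR_N$ may be replaced by $(1-\epsilon)R_N^*$, for every $\epsilon>0$.

(iii) A consistent estimator over $\mathcal P$ exists only if
$$\ell_N=o\{(\log N)^{1-r/\beta}\}. \tag{4.1}$$

By Theorem 4.1, condition (4.1) is also sufficient under Assumption 3.1.

For example, take $\beta=3$, the order of differentiability in HLP's Assumption 2.1, and $r=1$. At $p=1/N$, the minimax error has order $(\log\log N)^3/(\log N)^2$. Consistency persists exactly for $p=N^{-1}\exp[-o\{(\log N)^{2/3}\}]$. At the boundary $\ell_N\sim a(\log N)^{2/3}$, the return period can be estimated within a factor of $\exp\{La^3/(6\kappa^3)+o(1)\}$, and no better.

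### 4.2 What is needed from the dose

The next result shows that both a heavier dose and a continuum of doses are needed.

**Proposition 4.3.** In each of the following settings there is $c>0$ such that, for large $N$, every estimator satisfies $\sup_P P\{\mathcal L(\tilde q,p_N)\ge c\}\ge1/4$.

(i) The function $\gamma>0$ is continuous and known, $\bar F_t=\bar G^{\,1/\gamma(t)}$ with $\bar G$ continuous and unknown, and
$$p_N\le N^{-\gamma_{\max}/\gamma(t_0)},\qquad\gamma_{\max}=\max_t\gamma(t).$$

(ii) The counterfactual laws range over Assumptions 2.2–2.4, $p_N\le1/N$, and the dose is randomized over a fixed finite set.

By (i), no degree of smoothness helps at the dose with the heaviest tail, or when the dose leaves the tail index unchanged. By (ii), an experiment that gives every unit the dose $t_0$ cannot consistently estimate $q_{t_0,1/N}$. For the same class of counterfactual laws, an experiment that spreads the doses can.

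### 4.3 Confidence bands

Define
$$\hat q^{\pm}_{t_0,p}=\inf\{y\ge\hat y(t_0):\hat\lambda^D(t_0,y)\mp\hat b(t_0,y)\ge\log\log(1/p)\},$$
with $\inf\emptyset=\infty$. If no step is admissible, read $\hat\lambda^D+\hat b$ as $+\infty$ and $\hat\lambda^D-\hat b$ as $-\infty$. These limits use the constants $\beta$, $L$ and $M$.

**Theorem 4.4.** Suppose Assumptions 2.1–2.3 and 3.1 hold, with tuning (T1) or (T2).

(i) With high probability, $\hat q^-_{t_0,p}\le q_{t_0,p}\le\hat q^+_{t_0,p}$ for all $t_0\in[0,1]$ and all $p\le1/N$.

(ii) If Assumption 2.4 holds and $\ell_N=o(\log N)$, both endpoints satisfy the bounds of Theorem 4.1, multiplied by two, under the respective conditions of that theorem.

Coverage does not require Assumption 2.4. Where the dose is of no help, the band widens.

The band can also protect an estimator based on extreme value theory. Let $\hat q^E$ be any estimator, such as HLP's, and let $\tilde q$ be its projection onto the band. When the band covers, $\tilde q$ lies in the band and between $\hat q^E$ and the truth. Under the conditions of (ii), therefore, with high probability,
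$$\mathcal L(\tilde q,p_N)\le\min\{\mathcal L(\hat q^E,p_N),\,CR_N\}.$$

### 4.4 Smoother dependence on the dose

We now replace Assumption 2.3 by
$$|\partial_t^j\lambda(t,y)|\le M_j\qquad(j\ge1,\ t\in[0,1],\ y\ge y_0), \tag{4.2}$$
and take $M=M_1$. We first consider Gevrey classes.

**Theorem 4.5.** Let $M_j=L^j(j!)^\sigma$, with $\sigma>1$ and $L>\kappa$. Consider the class defined by (4.2) and Assumptions 2.1, 2.2 and 2.4 with $r=1$. There are constants $0<c<C$ with the following properties.

(i) Suppose $\ell_N\le c\log N/(\log\log N)^{\sigma-1}$. Take $K=\lceil2\log\log N\rceil$, $\theta=1$ and $w=1/\lceil(\log N)^7\rceil$. Under Assumption 3.1, with high probability, $\mathcal L(\hat q_{t_0,p_N},p_N)\le3/\log N$.

(ii) Suppose $\ell_N\ge C\log N/(\log\log N)^{\sigma-1}$. Then every estimator has loss at least $\frac12\sqrt{\log N}$ with worst-case probability at least $\frac12-o(1)$.

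For still smoother classes, the heavier dose need not be near $t_0$. Fix $\tau\in(0,1)$ and replace Assumption 2.4 by
$$\max_{t\in[0,1]}\bar F_t(q_{t_0,p_N})\ge N^{-1+\tau}. \tag{4.3}$$

**Theorem 4.6.** Let $(M_j)_{j\ge0}$ be positive and log-convex. Consider the class defined by (4.2), (4.3) and Assumptions 2.1 and 2.2. Suppose Assumption 3.1 holds with $w=1/\lceil N^a\rceil$ for some $a\in(0,\tau/6]$.

(i) If $M_j=L^jj!$, there are an estimator and a constant $c>0$ such that $\mathcal L\le N^{-c}$ with high probability.

(ii) Let $p_N=N^{-s}$, where $1<s<(1-\tau)e^{M_1(1-t_0)}$. There is an estimator with $\mathcal L/\log N\to0$ in probability, uniformly over the class, if and only if
$$\sum_jM_j/M_{j+1}=\infty .$$

The condition in (ii) says that the class is quasi-analytic. Thus quasi-analyticity is exactly what is needed to get even the exponent of the return period right at these levels.

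Theorem 4.6(i) and Proposition 4.3(i) together give a sharp threshold. In the model of Remark 1 with $\gamma$ analytic, a level $N^{-s}$ with $s\ge1$ can be reached if and only if $s<\gamma_{\max}/\gamma(t_0)$. For the index $\gamma(t)=1/4+\sin(2\pi t)/20$ used in HLP's simulations, the threshold at the safest dose is $N^{-3/2}$.

## 5 Estimate and Infer the EQTE and EATE

Fix $t_1\ne t_2$ and put $\mathrm{TM}_{t,p}=\mathbb E\{Y(t)\mid Y(t)>q_{t,p}\}$. HLP's measures are
$$\mathrm{EQTE}=\frac{q_{t_1,p_N}}{q_{t_2,p_N}},\qquad\mathrm{EATE}=\frac{\mathrm{TM}_{t_1,p_N}}{\mathrm{TM}_{t_2,p_N}} .$$
These ratios depend on the outcome scale, so we need one restriction on that scale.

**Assumption 5.1.** We have $y_0>0$, and for $t\in\{t_1,t_2\}$ and $y'\ge y\ge y_0$,
$$\bar F_t(y')/\bar F_t(y)\le(y'/y)^{-1/\bar\gamma}.$$

This holds if $yf_{Y(t)}(y)/\bar F_t(y)\ge1/\bar\gamma$ for $y\ge y_0$. HLP require this ratio to converge. Here it may oscillate or tend to infinity.

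When $\bar\gamma<1$, put $Z=K(\log\log N)/(1-\bar\gamma)$ and
$$\widehat{\mathrm{TM}}_{t,p}=\int_0^\infty e^{-z}\,\hat q_{t,\,p\exp(-\min\{z,Z\})}\,dz .$$
We estimate both effects by substitution.

**Theorem 5.2.** Consider the class defined by Assumptions 2.1–2.3 and 5.1, with Assumption 2.4 at both $t_1$ and $t_2$. Let $p_N\le1/N$ and $\ell_N=o(\log N)$.

(i) Under Assumption 3.1 and tuning (T1) or (T2), with high probability,
$$|\log(\widehat{\mathrm{EQTE}}/\mathrm{EQTE})|\le CR_N .$$
If $\bar\gamma<1$, the same bound holds for the EATE.

(ii) Suppose $r=1$ and $t_1,t_2\le1-d_0$. Every estimator of $\log\mathrm{EQTE}$ errs by at least $cR_N$ with worst-case probability at least $\frac12-o(1)$. If $\bar\gamma<1$, the same is true for $\log\mathrm{EATE}$.

By Theorem 4.4, the intervals
$$\bigl[\hat q^-_{t_1,p}/\hat q^+_{t_2,p},\ \hat q^+_{t_1,p}/\hat q^-_{t_2,p}\bigr]$$
cover the EQTE at all levels $p\le1/N$ simultaneously, with high probability.

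## 6 Conclusion and Discussion

A continuous treatment that changes the heaviness of the tail carries information about outcomes never observed at the target dose. The smoothness of $\lambda$ in the dose, at a fixed outcome level, determines how much of that information can be used.

Some questions remain open. We have not found the minimax constant when $r\ge2$ or $\ell_N=O(\log\log N)$, nor the best exponent in Theorem 4.6(i). The results are asymptotic and we report no numerical study. Our bin widths were chosen to keep the proofs simple, and practical use will require less conservative tuning.

## Supplementary Material

Below, $m=\log(1/p)$, and $\|\cdot\|$ denotes the supremum norm.

### S.1 Preliminary lemmas

**Lemma 2.** The weights satisfy $\sum_j|\omega_j|\le A$. If $t_0$ and the nodes lie in $[0,1]$, the error $E=|\sum_j\omega_jf(s_j)-f(t_0)|$ satisfies
$$E\le c_\beta[f]_\beta(1+A\theta^\beta)|d|^\beta\quad\text{if }K\ge\beta,\qquad\text{and}\qquad E\le\frac{\|f^{(K)}\|\,(2|d|)^K}{K!}.$$

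*Proof.* The $\omega_j$ are the Lagrange weights for evaluation at $t_0$, so they reproduce polynomials of degree less than $K$. Also,
$$\sum_j|\omega_j|\le\Bigl(\frac{2K}\theta\Bigr)^{K-1}\sum_j\frac1{j!\,(K-1-j)!}=\frac{(4K/\theta)^{K-1}}{(K-1)!}\le A .$$

Subtract from $f$ its Taylor polynomial of degree $k$ at $s_0$. By the integral form of the remainder, the difference at $t$ is at most $c_\beta[f]_\beta|t-s_0|^\beta$ in absolute value. Since $|t_0-s_0|=|d|$ and $|s_j-s_0|\le\theta|d|$, the first bound follows. The second is the usual interpolation remainder, because $|s_j-t_0|\le2|d|$. ∎

**Lemma 3.** Work on $\mathcal E_N$, with $p\le1/N$ and $b>0$. Let $\tilde\lambda$ be an extended real function, and put $\tilde q=\inf\{y\ge\hat y(t_0):\tilde\lambda(y)\ge\log m\}$. Suppose that:

- $\tilde\lambda(y)\le\lambda(t_0,y)+b$ for $\hat y(t_0)\le y\le q_{t_0,p}$;
- $\tilde\lambda(y)\ge\log m$ whenever $\lambda(t_0,y)=\log m+b$.

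Then $\mathcal L(\tilde q,p)\le m(e^b-1)$.

*Proof.* By continuity and Lemma 1(i), there is $y_+\ge\hat y(t_0)$ with $\lambda(t_0,y_+)=\log m+b$. The second condition gives $\tilde q\le y_+$.

Any $y$ in the set defining $\tilde q$ either exceeds $q_{t_0,p}$ or is covered by the first condition. In both cases $\lambda(t_0,y)\ge\log m-b$. By continuity, this also holds at $\tilde q$. Hence $|\lambda(t_0,\tilde q)-\log m|\le b$. ∎

All our lower bounds use one construction. Fix a law of $(T,X)$, continuous functions $\varphi$ and $g$ on $[0,1]$, and $\zeta\in(0,1]$ with $\|g\|\le\zeta/4$. Write $u=\log\log y$ for $y>1$, and put $u^*=\log m-\varphi(t_0)$.

Let $\chi$ be a smooth function that is $0$ on $(-\infty,u^*-2\zeta]$, is $1$ on $[u^*-\zeta,\infty)$, and satisfies $0\le\chi'\le2/\zeta$. Define
$$\lambda_\pm(t,y)=u+\varphi(t)\pm g(t)\chi(u). \tag{S.1}$$
Since $\partial_u\lambda_\pm\ge1/2$, these functions define continuous distributions on $(1,\infty)$. Generate the potential outcomes from them by the quantile transform of one uniform variable independent of $(T,X)$. Call the resulting models $P_\pm$. Choosing $y_0$ close to $1$ gives $\inf_t\bar F_t(y_0)\ge p_0$.

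**Lemma 4.** Put
$$\underline v=m\exp\bigl[-2\zeta+\inf\{\varphi(t)-\varphi(t_0):t\in\operatorname{supp}T,\ g(t)\ne0\}\bigr].$$
The total variation distance between the laws of the sample under $P_+$ and $P_-$ is at most
$$V_N=10\,(\|g\|/\zeta)\sqrt{Ne^{-\underline v}} .$$
Under one of $P_\pm$, any given estimator has loss at least $m(1-e^{-|g(t_0)|})$ with probability at least $(1-V_N)/2$. Moreover, $\partial\Lambda_\pm/\partial\log y\ge e^{\varphi(t)}/3$.

*Proof.* Let $P_0$ be the model with $g=0$, so that $\Lambda_0=e^{\varphi(t)}\log y$. The hazard ratio is
$$\varrho=d\Lambda_\pm/d\Lambda_0=e^{\pm g\chi}(1\pm g\chi').$$
It satisfies $\varrho\ge1/3$, which proves the last assertion. It also satisfies $|\varrho-1|\le4\|g\|/\zeta$, and it equals one if $g(t)=0$ or $u\le u^*-2\zeta$.

Given $T=t$, the Kullback–Leibler divergence of $P_\pm$ from $P_0$ is
$$\int e^{-\Lambda_\pm}(\varrho\log\varrho-\varrho+1)\,d\Lambda_0\le3\int e^{-\Lambda_\pm}(\varrho-1)^2\,d\Lambda_\pm\le48(\|g\|/\zeta)^2e^{-\underline v}.$$
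Pinsker's inequality and the triangle inequality give the bound $V_N$.

If $u\ge u^*-\zeta$, then $\lambda_\pm(t_0,y)-\log m=u-u^*\pm g(t_0)$. If $u<u^*-\zeta$, both differences are at most $-3\zeta/4$. So for every $y$, at least one of the two differences has absolute value at least $|g(t_0)|$. This includes $y\le1$, where $\lambda_\pm=-\infty$.

The two events on which the loss is smaller than $m(1-e^{-|g(t_0)|})$ are therefore disjoint. The probability bound follows. ∎

**Lemma 5.** For each $\epsilon>0$ there is a compactly supported $G\in C^k(\mathbb R)$ that vanishes on $(-\infty,0]$ and satisfies $[G]_\beta\le1$ and $G(1)\ge(1-\epsilon)c_\beta$.

*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\delta>0$, put $G_\delta(s)=c_\beta s^\beta\psi(\delta\log s)$ for $s>0$, and $G_\delta(s)=0$ otherwise. Then $G_\delta(1)=c_\beta$.

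With $\alpha=\beta-k$, differentiation gives $G_\delta^{(k)}(s)=s^\alpha H(\log s)$, where $\|H\|\le1+C\delta$ and $\|H'\|\le C\delta$. For $0<s<s'$ we have $s^\alpha\log(s'/s)\le(s'^\alpha-s^\alpha)/\alpha$. Hence
$$|G_\delta^{(k)}(s')-G_\delta^{(k)}(s)|\le(\|H\|+\|H'\|/\alpha)(s'^\alpha-s^\alpha)\le(1+C'\delta)(s'-s)^\alpha .$$
The final bound also holds when $s\le0$. Take $G=G_\delta/(1+C'\delta)$ with $\delta$ small. ∎

### S.2 Proof of Lemma 1

For a bin $I$, let $\mu_I(y)$ be the expectation in (2.1). Let $\hat\mu_I(y)$ be its empirical version with the true weights. Each summand is at most $C_0$ and has variance at most $C_0\mu_I(y)$.

The function $\mu_I$ is continuous. Choose a grid of levels, including $\pm\infty$, between which it changes by at most $1/N$. All bins together need at most $3N$ grid points. By Bernstein's inequality, a union bound and monotonicity in $y$, with probability $1-O(N^{-2})$,
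$$|\hat\mu_I(y)-\mu_I(y)|\le C\Bigl\{\sqrt{\mu_I(y)\log N/N}+\log N/N\Bigr\}\qquad\text{for all }I\text{ and }y .$$
Let $\mathcal E_N$ be the intersection of this event with the one in Assumption 3.1.

Put $\bar F_I(y)=\mu_I(y)/\mathbb P(T\in I)$. We have $\mathbb P(T\in I)\asymp w$ and $\log N/N=w^3e^{-v}$. Replacing the true weights by the estimated ones multiplies each summand by a factor within $C_0w$ of one. The case $y=-\infty$ controls the denominator of $\widehat{\bar F}_t$. Thus, on $\mathcal E_N$,
$$|\widehat{\bar F}_t(y)-\bar F_{I(t)}(y)|\le Cw\max\{\bar F_{I(t)}(y),e^{-v}\}. \tag{S.2}$$
Write $\Lambda_I=-\log\bar F_I$. Since $\bar F_I$ is an average of the $\bar F_t$ over $I$, Assumption 2.2 gives
$$|\log\Lambda_{I(t)}(y)-\lambda(t,y)|\le Mw,\qquad y\ge y_0. \tag{S.3}$$
Note that $v\asymp\log N$ and $vw\to0$.

(i) Apply (S.2) at $\hat y(t_0)$ and just below it. By continuity, $\bar F_{I(t_0)}\{\hat y(t_0)\}$ lies between $e^{-v/2}/2$ and $2e^{-v/2}$. It is therefore less than $p_0$, so $\hat y(t_0)>y_0$. Now (S.3) gives the stated bounds. It follows that $\Lambda(t,y)\ge e^{-M}v/3$ for all $t$ and all $y\ge\hat y(t_0)$.

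(ii) If $y$ is visible at $t$, (S.2) gives $|\hat\Lambda(t,y)-\Lambda_{I(t)}(y)|\le Cw$. Both quantities tend to infinity uniformly, so their logarithms differ by at most $w$ for large $N$. Combine this with (S.3).

(iii) By (S.3), $\Lambda_{I(t)}(y)\le(v-1)e^{Mw}\le v-1/2$. Then (S.2) gives $\widehat{\bar F}_t(y)\ge e^{-v}$. ∎

### S.3 Proof of Theorem 3.2

By Lemma 1(ii), replacing $\hat\lambda$ by $\lambda$ at the nodes changes (3.1) by at most $(M+1)Aw$. Lemma 2 now gives (i).

For (ii), let $d$ be the least multiple of $w$ that is at least $(x/\kappa)^{1/r}$. The nodes of the step $\varsigma d$ lie at distances between $d$ and $2d\le d_0$ from $t_0$. By Assumption 2.4, $\Lambda(\cdot,y)\le v-1$ at each of them. By Lemma 1(iii), the step is admissible. ∎

### S.4 Proof of Theorems 4.1 and 4.4

Work on $\mathcal E_N$. Put $m_N=\log(1/p_N)$ and $x=\log\{m_N/(v-1)\}$. Since $v=\log N-(3K+4)\log\log N+o(1)$,
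$$x\sim\frac{\ell_N+(3K+4)\log\log N}{\log N}\to0 .$$
Fix $\epsilon>0$. Consider any $y\ge\hat y(t_0)$ with $\lambda(t_0,y)\le\log m_N+\epsilon x$. Theorem 3.2 gives
$$|\hat\lambda^D-\lambda|\le\hat b\le b:=c_\beta L(1+A\theta^\beta)\Bigl[\{(1+\epsilon)x/\kappa\}^{1/r}+w\Bigr]^\beta+(M+1)Aw .$$

Under either tuning, $A\theta^\beta=O(1)$, $w=o(x^{1/r})$ and $Aw=o(x^{\beta/r})$. Hence $b=O(x^{\beta/r})$. Because $\beta>r$, we have $2b\le\epsilon x$ for large $N$.

Lemma 3 therefore applies at every $p\in[p_N,1/N]$. It bounds the loss by $m_N(e^b-1)\sim b\log N=O(R_N)$. This proves Theorem 4.1(i).

Under (T2), $A\theta^\beta=(4e)^K\theta^{\beta-k}\to0$. If $r=1$ and $\ell_N/\log\log N\to\infty$, then $b\log N\sim(1+\epsilon)^\beta R_N^*$. Since $\epsilon$ is arbitrary, Theorem 4.1(ii) follows.

For Theorem 4.4(i), Theorem 3.2(i) and our conventions give
$$\hat\lambda^D-\hat b\le\lambda\le\hat\lambda^D+\hat b\qquad\text{for all }y\ge\hat y(t_0).$$
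Thus $q_{t_0,p}$ belongs to the set defining $\hat q^-_{t_0,p}$. Every member of the set defining $\hat q^+_{t_0,p}$ is at least $q_{t_0,p}$. This proves coverage. For (ii), apply Lemma 3 to $\hat\lambda^D\pm\hat b$, with $2b$ in place of $b$. ∎

### S.5 Proof of Theorem 4.2

After reflecting the dose axis if necessary, assume $t_0+d_0\le1$. Use (S.1) with $p=p_N$ and
$$\varphi(t)=\varphi_0-\kappa'(t-t_0)^r,\qquad\kappa<\kappa'<M/r,$$
where $\varphi_0$ is any constant. Since $r\le k$, we have $[\varphi]_\beta=0$. Hence $P_\pm\in\mathcal P$ for large $N$, provided that
$$[g]_\beta\le L,\qquad\|g'\|\to0,\qquad\sup_{0<d\le d_0}\frac{|g(t_0+d)-g(t_0)|}{d^r}\to0. \tag{S.4}$$

*Parts (i) and (iii).* Fix a smooth $G_0:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. For a positive sequence $x\to0$, put
$$\zeta=x/4,\qquad\Delta=\{x/(2\kappa')\}^{1/r},\qquad g(t)=\frac{L\Delta^\beta}{[G_0]_\beta}\,G_0\Bigl(\frac{t-t_0}\Delta\Bigr).$$
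Then (S.4) holds. For its last condition, the numerator vanishes when $d\le\Delta/2$, and the ratio is $O(\Delta^{\beta-r})$ otherwise.

Let $a=\beta/r-1>0$. We have $\|g\|/\zeta=O(x^a)\to0$ and $\underline v\ge me^{-x}$. By Lemma 4, the loss is at least $cmx^{\beta/r}$ with probability at least $(1-V_N)/2$, where
$$V_N\le Cx^a\{N\exp(-me^{-x})\}^{1/2}.$$

For (i), distinguish two cases.

- If $\ell_N\ge\log\log N$, take $x=\log(m/\log N)$. Then $V_N=O(x^a)\to0$.
- Otherwise take $x=\log\{m/(\log N-a\log\log N)\}$. Then $V_N=O\{(\log\log N)^a(\log N)^{-a/2}\}\to0$.

In both cases $mx^{\beta/r}\asymp R_N$, which proves (i).

If (4.1) fails, then along a subsequence we may take $x=c'(\log N)^{-r/\beta}\le\log(m/\log N)$ for some $c'>0$. Then $V_N\to0$ and $mx^{\beta/r}$ is bounded away from zero. This proves (iii).

*Part (ii).* Fix a small $\epsilon>0$. Take $\kappa'\le(1+\epsilon)\kappa$, and let $G$ be as in Lemma 5. Put $x=\log(m/\log N)\sim\ell_N/\log N$ and
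$$\zeta=\epsilon x,\qquad\Delta=\frac{(1-2\epsilon)x}{\kappa'},\qquad g(t)=L\Delta^\beta\,G\Bigl(\frac{t_0+\Delta-t}\Delta\Bigr).$$
Then $[g]_\beta\le L$, and both $\|g'\|$ and $\|g\|/\zeta$ are $O(x^{\beta-1})$. So (S.4) holds with $r=1$.

Since $g$ vanishes for $t\ge t_0+\Delta$, we have $\underline v\ge me^{-2\zeta-\kappa'\Delta}=\log N$. Thus $V_N\to0$. Finally,
$$m(1-e^{-g(t_0)})\ge\{1+o(1)\}(1-\epsilon)\Bigl(\frac{1-2\epsilon}{1+\epsilon}\Bigr)^\beta R_N^* .$$
Apply Lemma 4 and let $\epsilon$ decrease to zero. ∎

### S.6 Proof of Proposition 4.3

In both parts take $\zeta=1/m$ and a small constant $c_1\in(0,1/4]$.

For (i), take $\varphi=-\log\gamma$ and $g\equiv c_1/m$. Both models have the required form. Also,
$$\underline v\ge me^{-2/m}\gamma(t_0)/\gamma_{\max}\ge\log N-2 .$$

For (ii), take $\varphi$ and $G_0$ as in Section S.5, and put $g(t)=(c_1/m)\,G_0\{(t-t_0)/\Delta\}$. Here $\Delta$ is fixed and smaller than the distance from $t_0$ to every other assigned dose. Then (S.4) holds for large $N$, and $\underline v\ge me^{-2/m}\ge\log N-2$.

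In both cases $V_N\le10e\,c_1$, which is at most $1/2$ for small $c_1$. Lemma 4 gives a loss of at least $c_1/2$ with probability at least $1/4$. ∎

### S.7 Proof of Theorem 4.5

(i) Let $x$ and $m_N$ be as in Section S.4. For large $N$,
$$\frac{\log\log N}{\log N}\le x\le2c(\log\log N)^{1-\sigma}.$$
Consider $y\ge\hat y(t_0)$ with $\lambda(t_0,y)\le\log m_N+x$. Theorem 3.2(ii) gives $|\hat d|\le2x/\kappa+w$. If $c$ is small, then $2L|\hat d|K^{\sigma-1}\le e^{-1}$.

By the second bound in Lemma 2, the interpolation error is at most
$$(2L|\hat d|K^{\sigma-1})^K\le e^{-K}\le(\log N)^{-2}.$$
Also $A=(4e)^K=O\{(\log N)^{4.8}\}$, so $(M+1)Aw=o\{(\log N)^{-2}\}$. Apply Lemma 3 with $b=2(\log N)^{-2}$.

(ii) Put $\nu=1/(\sigma-1)$. Let $\psi(s)=\exp(-s^{-\nu})$ for $s>0$, and $\psi(s)=0$ otherwise. For a small $c_\nu>0$, we have $\operatorname{Re}z^{-\nu}\ge s^{-\nu}/2$ on the disc $|z-s|\le c_\nu s$. Cauchy's estimate gives, for $j\ge1$,
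$$|\psi^{(j)}(s)|\le j!\,(c_\nu s)^{-j}e^{-s^{-\nu}/2}\le C_\sigma^j(j!)^\sigma .$$
Put $a=L/(2C_\sigma)$, $\Delta=a^{-1}(8/\log\log N)^{\sigma-1}$ and
$$g_0(t)=\psi\{a(\Delta+t-t_0)\}\,\psi\{a(\Delta-t+t_0)\}.$$
Leibniz's rule gives $\|g_0^{(j)}\|\le L^j(j!)^\sigma$. The function $g_0$ is supported in $[t_0-\Delta,t_0+\Delta]$. It is log-concave and symmetric about $t_0$, so $\|g_0\|=g_0(t_0)=(\log N)^{-1/4}$.

Orient the dose axis as in Section S.5. Take
$$\varphi(t)=-\kappa'(t-t_0)\ \text{ with }\ \kappa<\kappa'<L,\qquad g=(\log N)^{-1/4}g_0,\qquad\zeta=\kappa'\Delta/2 .$$
Both models belong to the class for large $N$. If $C$ is large, then $\underline v\ge me^{-2\kappa'\Delta}\ge\log N$. Hence $V_N\le10\|g\|/\zeta\to0$. Since $g(t_0)=(\log N)^{-1/2}$, Lemma 4 gives the result. ∎

### S.8 Proof of Theorem 4.6

We use three classical facts.

- **Two-constants theorem** (Ransford, 1995, Theorem 4.3.7). Let $J$ be a compact real interval inside a bounded convex domain $\Omega\subset\mathbb C$. If $D$ is holomorphic, $|D|\le B$ on $\Omega$ and $|D|\le\epsilon\le B$ on $J$, then $|D(z)|\le B^{1-\vartheta}\epsilon^\vartheta$. Here $\vartheta>0$ is the harmonic measure of $J$ in $\Omega\setminus J$ at $z$, taken to be one on $J$.
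- **Denjoy–Carleman theorem** (Hörmander, 1990, Theorem 1.3.8). Suppose $(M_j)$ is log-convex and $\sum M_j/M_{j+1}=\infty$. A smooth function on an interval with $\|D^{(j)}\|\le CM_j$ for all $j$ is zero if it vanishes on a subinterval.
- **Infinite convolutions** (Hörmander, 1990, Theorem 1.3.5). If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth probability density $G$ supported in $[0,\sum a_j]$ with $\|G^{(j)}\|\le2^j/(a_0\cdots a_j)$.

*The estimator.* Put $l=\min\{1/2,\tau/(3M)\}$. If the doses at which $y$ is visible contain no interval of length $l$, set $\tilde\lambda(y)=+\infty$. Otherwise, let $\tilde\lambda(y)$ be the infimum of $f(t_0)$ over all functions $f$ such that:

- $\|f^{(j)}\|\le M_j$ for all $j\ge1$;
- $|f-\hat\lambda(\cdot,y)|\le(M+1)w$ at every dose where $y$ is visible.

Define $\tilde q$ as in Lemma 3.

Let $b_N$ be the supremum of $|D(t_0)|$ over functions $D$ with $\|D^{(j)}\|\le2M_j$ for $j\ge1$, and with $|D|\le2(M+1)w$ on some interval of length $l$. On $\mathcal E_N$, the true function $\lambda(\cdot,y)$ satisfies both constraints on $f$. So, for $y\ge\hat y(t_0)$, either $\tilde\lambda(y)=+\infty$ or $|\tilde\lambda(y)-\lambda(t_0,y)|\le b_N$.

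Now let $\hat y(t_0)\le y\le q_{t_0,p_N}$. By (4.3), some dose has $\Lambda(t,y)\le(1-\tau)\log N$. Within distance $l$ of that dose,
$$\Lambda(\cdot,y)\le(1-\tau)e^{\tau/3}\log N\le(1-2\tau/3)\log N\le v-1 .$$
By Lemma 1(iii), $\tilde\lambda(y)$ is finite. Lemma 3 gives $\mathcal L\le m(e^{b_N}-1)$. Moreover, $m\le e^M\log N$ by (4.3) and Assumption 2.2.

*Part (i).* Each $D$ in the definition of $b_N$ satisfies $\|D\|\le2L+1$ for large $N$. By its Taylor series, it extends holomorphically to
$$\Omega=\{z:\operatorname{dist}(z,[0,1])<1/(2L)\},$$
where it is bounded by $2L+3$. Every interval of length $l$ in $[0,1]$ contains a member of a fixed finite family of intervals. The two-constants theorem therefore gives $b_N\le Cw^\vartheta$ for a fixed $\vartheta>0$. This proves (i).

*Part (ii), sufficiency.* It is enough to show that $b_N\to0$. Otherwise, the Arzelà–Ascoli theorem gives a subsequence of functions $D$ converging with all derivatives. The limit satisfies the derivative bounds, vanishes on an interval, and is nonzero at $t_0$. This contradicts the Denjoy–Carleman theorem.

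*Part (ii), necessity.* Suppose $\sum M_j/M_{j+1}<\infty$. Choose $\kappa'\in(0,M_1)$ with $se^{-\kappa'(1-t_0)}<1-\tau$. Put
$$\varphi(t)=-\kappa'(t-t_0),\qquad\zeta=\min\{1,\log s\}/4,\qquad\Delta=\zeta/\kappa' .$$
Take $a_0=\epsilon$ and $a_j=\min\{\epsilon,2M_{j-1}/M_j\}$ for $j\ge1$. This sequence is nonincreasing, and its sum is at most $\Delta$ for small $\epsilon$. Only finitely many terms are truncated. The third fact therefore gives a density $G$ with $\|G^{(j)}\|\le C_\epsilon M_j$.

Let $g$ be a small fixed positive multiple of a translate of $G$, chosen so that $g(t_0)>0$. It is supported in $[t_0-\Delta,t_0+\Delta]$. If the multiple is small enough, then $\|g\|\le\zeta/4$ and both models satisfy (4.2). They also satisfy (4.3), since
$$\Lambda_\pm(1,q_{t_0,p_N})\le s\,e^{-\kappa'(1-t_0)+2\|g\|}\log N\le(1-\tau)\log N .$$
Finally, $\underline v\ge me^{-3\zeta}\ge s^{1/4}\log N$, so $V_N\to0$. By Lemma 4, the loss is at least a fixed multiple of $\log N$ with worst-case probability at least $\frac12-o(1)$. ∎

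### S.9 Proof of Theorem 5.2

(i) On $\mathcal E_N$, the estimated and true quantiles all exceed $y_0$. Assumption 5.1 then gives, at either dose,
$$|\log(\hat q_{t,p}/q_{t,p})|\le\bar\gamma\,\bigl|\log\{\bar F_t(\hat q_{t,p})/p\}\bigr| .$$
Theorem 4.1 yields the bound for the EQTE.

For the EATE, continuity of $\bar F_t$ gives $\mathrm{TM}_{t,p}=\int_0^\infty e^{-z}q_{t,pe^{-z}}\,dz$. Let $\mathrm{TM}^Z_{t,p}$ be the same integral with $z$ replaced by $\min\{z,Z\}$ in the quantile. Assumption 5.1 gives $q_{t,pe^{-z}}\le e^{\bar\gamma z}q_{t,p}$. Since $\mathrm{TM}^Z_{t,p}\ge q_{t,p}$,
$$0\le\log\frac{\mathrm{TM}_{t,p}}{\mathrm{TM}^Z_{t,p}}\le\frac{e^{-(1-\bar\gamma)Z}}{1-\bar\gamma}=\frac{(\log N)^{-K}}{1-\bar\gamma}=o(R_N).$$
Apply Theorem 4.1 with $p_Ne^{-Z}$ in place of $p_N$. This changes $R_N$ by a bounded factor. Hence $|\log(\widehat{\mathrm{TM}}_{t,p_N}/\mathrm{TM}^Z_{t,p_N})|\le CR_N$, as required.

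(ii) Use the construction for Theorem 4.2(i), with $t_0=t_1$ and $r=1$. Choose $\varphi_0$ so large that $e^{\varphi}/3\ge1/\bar\gamma$ on $[0,1]$. Assumption 5.1 then holds by Lemma 4. Assumption 2.4 holds at both doses, because $\partial_t\lambda_\pm\le-\kappa$ everywhere for large $N$.

For large $N$ we have $g(t_2)=0$, so the two models agree at $t_2$. At $t_1$, each model is exactly Pareto from its target quantile onward, with index $\gamma_\pm=e^{-\varphi_0\mp g(t_1)}$. Therefore
$$\log q_{t_1,p_N}=m\gamma_\pm,\qquad\log\mathrm{TM}_{t_1,p_N}=m\gamma_\pm-\log(1-\gamma_\pm),$$
the second formula applying when $\bar\gamma<1$.

Each quantity differs between the two models by at least $2e^{-\varphi_0}m\,g(t_1)\asymp R_N$. The total variation distance between the sample laws tends to zero, which completes the proof. ∎
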